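# Polynomial Suboptimality of the Pandora's Box Gittins Index under Matérn Priors and Linear Costs in High Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Cost-aware Bayesian optimization searches for the maximum of an unknown function when some evaluations are more expensive than others. The Pandora's Box Gittins index (PBGI) is Bayesian-optimal for this task when function values are independent, and it has been suggested that it should be nearly optimal in high dimension. We show that this fails for the prior and cost used to benchmark it: a noise-free Matérn process on $[0,1]^d$ with fixed length scale and smoothness $\nu>1$, and the cost $1+a\|x\|_1$. Starting from no data, with a budget $B$ between a constant and $d/4$, the optimal expected best value is $\Theta(\sqrt B)$. PBGI with its stopping rule obtains $O(B^{1/3}\sqrt{\log d})$ for every price parameter that meets the budget in expectation. Under a hard budget, the same bound holds for its adaptive-decay variant and for expected improvement per unit cost. Without the stopping rule, for $\nu\ge5/2$ and every fixed price of at least $d^{-B^{2/3}}$, PBGI obtains $O(B^{2/5}\log^3 d)$. For a linear prior, we show that the exponent $1/3$ is attained.

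## 1 Introduction

Bayesian optimization maximizes an expensive function by maintaining a posterior over it and letting an acquisition function choose each evaluation. In many applications the expense depends on where the function is evaluated, so a policy must also decide which evaluations are worth paying for.

Xie et al. [1] approach this problem through Weitzman's Pandora's Box problem [2]. When function values are independent, maximizing a Gittins index is optimal if costs are subtracted from the reward. They prove that it is also optimal under an expected budget, once costs are multiplied by a suitable price $\lambda$. For correlated priors they compute the index from the current posterior, which gives the *Pandora's Box Gittins index (PBGI)*. They argue informally that PBGI should be approximately optimal when it mostly chooses among distant points, and that high dimension favors this situation.

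Little is known about how far these optimality results extend. With its stopping rule, PBGI is never worse than stopping after one evaluation [3]. A related rule is a constant-factor approximation for a minimization problem, against policies with a fixed search order [4]. On the negative side, Astudillo et al. [5] construct independent priors on which expected improvement per unit cost [6] is arbitrarily bad, a failure which helped motivate PBGI. Vu et al. [7] construct search problems with shared information on which an index policy loses all of the available gain. These instances are built to defeat a rule, and do not show whether it fails on the models for which it is recommended.

In this work, we study the prior and cost from the Bayesian regret experiment of [1], and let the dimension grow. We show that a two-round policy beats PBGI by a polynomial factor. To reach the value $y$, this policy buys about $y^2$ cheap evaluations and one of cost about $y$. PBGI with its stopping rule must pay the *product* of these quantities, up to logarithmic factors, where their *sum* would suffice.

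**Contributions.** For this model, with budgets up to $d/4$, we (i) show that the optimal value has order $\sqrt B$. We (ii) prove a bound of order $B^{1/3}\sqrt{\log d}$ for PBGI with its stopping rule, for its adaptive-decay variant, and for expected improvement variants, and a polynomial gap for PBGI without stopping when $\nu\geq 5/2$. Under a hard budget, we exclude exponentially small prices. We (iii) trace these bounds to a constraint obeyed by every policy, and show on a linear prior that its exponent is sharp.

## 2 Cost-aware Bayesian optimization in high dimension

A policy adaptively chooses points $x_1,x_2,\ldots$ in a domain $X$, observes $f(x_t)$ exactly, and stops at a time $T\ge1$. It may be randomized, and it starts with no data. Write
$$f^*_t=\max_{s\le t}f(x_s),\qquad W_t=\sum_{s\le t}c(x_s).$$
Maximizing the *value* $\mathbb E f^*_T$ is the same as minimizing expected simple regret. As in [1], costs can enter in three ways:

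- An *expected budget* requires $\mathbb E W_T\le B$.
- An *almost-sure budget* requires $W_T\le B$. Here, an acquisition function is halted once the point it selects is unaffordable.
- In the *cost-per-sample* setting, the goal is to maximize the *net utility* $\mathbb E[f^*_T-\lambda W_T]$.

### 2.1 Priors and costs

Unless stated otherwise, $d\ge4$ and
$$X=[0,1]^d,\qquad c(x)=1+a\|x\|_1,\qquad a>0,$$
and $f$ is a centered, unit-variance, isotropic Gaussian process. Its kernel is Matérn with smoothness $\nu>1$, or squared exponential, which we count as $\nu=\infty$. The length scale $\ell$ does not depend on $d$. The experiment in [1] uses $\nu=5/2$, $\ell=0.1$ and $a=20$.

Constants, including those hidden in $\lesssim$ and $\gtrsim$, depend only on $a$ and the kernel. They never depend on $d$, $B$ or $\lambda$.

### 2.2 Acquisition functions

Let $\mathcal F_t$ be the information available after $t$ evaluations, and let $\mu_t,\sigma_t$ be the posterior mean and standard deviation. Put $\mathrm{EI}_t(x;g)=\mathbb E[(f(x)-g)^+\mid\mathcal F_t]$. The index $\alpha^\lambda_t(x)$ at price $\lambda>0$ is defined by
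$$\mathrm{EI}_t\big(x;\alpha^\lambda_t(x)\big)=\lambda c(x).$$
PBGI takes $x_{t+1}$ to be an exact maximizer of $\alpha_t^\lambda$ over $X$, with arbitrary tie-breaking.

Its *stopping rule* stops if $\max_x\alpha^\lambda_t(x)<f_t^*$, continues if the maximum exceeds $f_t^*$, and allows either choice at equality. A PBGI step at a time $t\ge1$ *overrides* the rule if $\alpha_t^\lambda(x_{t+1})<f^*_t$. This is equivalent to $\mathrm{EI}_t(x_{t+1};f_t^*)<\lambda c(x_{t+1})$.

The adaptive-decay variant *PBGI-D* starts from a price $\lambda_0$. Instead of stopping, it divides the price by $\beta>1$ whenever the largest index is at most $f_t^*$.

An *expected improvement variant* starts at any affordable point, then maximizes $\mathrm{EI}_t(x;f_t^*)/c(x)^{\theta_t}$ with $\theta_t\in[0,1]$. This covers ordinary expected improvement, expected improvement per unit cost [6], cost cooling [8], and their logarithmic forms.

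## 3 A polynomial gap for the Pandora's Box Gittins index

We first find what an optimal policy achieves, then bound what PBGI achieves, and finally explain the difference. Proofs are in Appendix A.

### 3.1 The optimal rate

Fix $r=\min(1,\ell)$ and let $n=\lfloor B/(3+3a)\rfloor$. The *two-round policy* first evaluates $re_1,\ldots,re_{2n}$, where the $e_j$ are the coordinate vectors. From each pair $\{2j-1,2j\}$ it keeps the coordinate $i_j$ with the larger observation. It then evaluates $rn^{-1/2}\sum_je_{i_j}$.

**Theorem 1.** *Every policy with $\mathbb EW_T\le B$ has value at most $\sqrt B$. There is a constant $\gamma\in(0,1]$ such that, for $3+3a\le B\le d$, the two-round policy has $W_T\le B$ and value at least $\gamma\sqrt B$.*

The ingredients here are familiar. Estimating a gradient and stepping along it is the basis of local Bayesian optimization [9, 10], and Benning [11] analyzes such steps for isotropic priors. Lee et al. [8] advocate making cheap evaluations before expensive ones. Theorem 1 serves as the benchmark for our main results.

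### 3.2 The rate of the Gittins index

**Theorem 2.** *Let $1\le B\le d/4$. Each of the following policies satisfies*
$$\mathbb Ef^*_T\lesssim B^{1/3}\sqrt{\log d}.$$

1. *PBGI with its stopping rule, for any $\lambda>0$ and any tie-breaking such that $\mathbb EW_T\le B$.*
2. *PBGI under the almost-sure budget $B$, with any possibly data-dependent prices $\lambda_t\ge d^{-B^{2/3}}$, provided it overrides the stopping rule only when $\lambda_t\le B^{-2/3}$.*
3. *PBGI-D under the almost-sure budget $B$. Here the constant also depends on $\lambda_0$ and $\beta$.*
4. *Any expected improvement variant under the almost-sure budget $B$.*

Part 1 concerns the policies of [1, Theorem 2]. Under independence, some price and tie-breaking rule make them optimal. In the present model, at $B=d/4$, every feasible choice loses a factor $\gtrsim d^{1/6}/\sqrt{\log d}$. Weitzman's theorem fails to extend in a similar way.

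**Corollary 3.** *There is a constant $\lambda_*>0$ such that, for $d^{-1/2}\le\lambda\le\lambda_*$, the optimal net utility lies between $\gamma^2/(4\lambda)$ and $1/(4\lambda)$. The net utility of PBGI at price $\lambda$, with its stopping rule, is $\lesssim\lambda^{-1/2}(\log d)^{3/4}$.*

The experiments of [1] fix $\lambda=10^{-4}$ and ignore the stopping rule. Part 2 of Theorem 2 covers this only while $\lambda\le B^{-2/3}$. Larger prices need a separate argument.

**Theorem 4.** *Let $\nu\ge5/2$ and $1\le B\le d/4$. Run PBGI at a fixed price $\lambda\ge B^{-2/3}$, without its stopping rule, under the almost-sure budget $B$. Then*
$$\mathbb Ef^*_T\lesssim(\log d)^3\min\Big\{B^{1/3}\max(1,\lambda^{-1/6}),\;B^{2/5}\Big\}.$$

Up to logarithmic factors, a constant price therefore gives exponent at most $1/3$. Tuning the price to the budget, anywhere above $d^{-B^{2/3}}$, gives exponent at most $2/5$.

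### 3.3 Why the gap occurs

The cause does not depend on stationarity. Call a centered Gaussian process on a compact set $X\subseteq[0,1]^d$ *$L$-regular* if it has continuous paths, variances at most one, and
$$\mathbb E(f(x)-f(x'))^2\le L^2\|x-x'\|_2^2.$$
The priors of Section 2.1 are $L$-regular with $L$ independent of $d$.

**Theorem 5.** *For an $L$-regular prior with cost $1+a\|x\|_1$, there is a constant $K=K(a,L)$ such that every policy has the following property with probability at least $1-3d^{-4}$. Suppose that $t\le T$, $W\ge W_t$, and*
$$y:=f(x_t)\ge KW^{1/3}\sqrt{\log d}.$$
*Then at least $y^2/512$ times $s\in\{1,\ldots,t-1\}$ satisfy*
$$\mu_s(x_t)\ge\frac{3y}4,\qquad\mu_s(x_{s+1})<\frac y4,\qquad \mathrm{EI}_s(x_{s+1};f_s^*)<\frac{y}{4W}\,c(x_{s+1}).\tag{1}$$

We call such a time an *investment*. The policy knows of an excellent, affordable point, yet evaluates one with a low mean and little immediate improvement per unit cost.

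PBGI with its stopping rule cannot do this, unless its price is exponentially small. At a low price, it prefers the excellent point to any point with a low mean. At a high price, it stops rather than pay for so little improvement.

The exponent in Theorem 5 is best possible, as the following example shows.

**Proposition 6.** *Let $X=\{x\in[0,1]^d:\|x\|_2\le1\}$ and $f(x)=\langle g,x\rangle$, with $g$ a standard Gaussian vector. There is a constant $C$ such that, for $C\log^6d\le B\le d/4$, PBGI with its stopping rule, a suitable price, and the almost-sure budget $B$ satisfies*
$$B^{1/3}(\log d)^{-3/2}\lesssim\mathbb Ef^*_T\lesssim B^{1/3}(\log d)^{1/2}.$$

## 4 Conclusion

High dimension does not turn this model into a Pandora's Box problem. Typical points are nearly uncorrelated, but a policy can choose many cheap points that together reveal a valuable, expensive one. When the budget is a power of the dimension and at most $d/4$, doing so beats PBGI by a polynomial factor.

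Our results are asymptotic. They do not contradict the experiments of [1], which use $d\le32$ and an initial design that we do not model. We prove that the exponent $1/3$ is attained only for the linear prior; for Matérn priors, PBGI may be slower still. We also make no claim about acquisition functions that explicitly value information or look several steps ahead. Theorem 5 describes what any of them must do to reach the optimal rate.

## A Theory and calculations

Write $\Lambda=\log d$. Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and put $h(u)=u\Phi(u)+\phi(u)$. For $Y\sim N(\mu,\sigma^2)$, we have $\mathbb E(Y-g)^+=\sigma h((\mu-g)/\sigma)$. The function $h$ is convex, with $h'=\Phi$ and $h(u)=u+h(-u)$.

We use three standard facts about the supremum $Z$ of a continuous centered Gaussian process on a compact set [12, 13].

- *Sudakov–Fernique:* increasing the variances of all increments does not decrease $\mathbb EZ$.
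- *Dudley:* $\mathbb EZ\lesssim\int_0^\infty\sqrt{\log N(\delta)}\,d\delta$, where $N(\delta)$ is the covering number in the canonical metric.
- *Concentration:* if all variances are at most one, then $\mathbb Ee^{u(Z-\mathbb EZ)}\le e^{u^2/2}$.

The kernels of Section 2.1 have the form $\kappa(\|x-x'\|_2^2)$ with $\kappa(w)=\mathbb Ee^{-Sw}$. For the Matérn kernel, $S=\nu/(2\ell^2G)$ with $G\sim\mathrm{Gamma}(\nu,1)$. For the squared exponential, $S=1/(2\ell^2)$. Thus $\kappa$ is convex and strictly decreasing. Since $\nu>1$, we have $\mathbb ES^{1+\tau}<\infty$ for some $\tau\in(0,1]$. In particular, $1-\kappa(w)\asymp\min(w,1)$, and the prior is $L$-regular with $L^2=2\mathbb ES$.

### A.1 Innovations and the optimal rate

Extend each policy beyond time $T$ by repeating its last point. Define the *innovations*
$$\xi_t=\frac{f(x_t)-\mu_{t-1}(x_t)}{\sigma_{t-1}(x_t)},$$
using an auxiliary standard normal variable when the denominator vanishes. Each $\xi_t$ is standard normal given $\mathcal F_{t-1}$, so the innovations are independent.

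Let $q_t(x)=\mathrm{Cov}(f(x),\xi_t\mid\mathcal F_{t-1})$. Gaussian conditioning gives $\mu_t=\sum_{i\le t}\xi_iq_i$, and lowers the prior covariance by $\sum_{i\le t}q_i(x)q_i(x')$. Hence $\sum_iq_i(x)^2\le1$, and Cauchy–Schwarz gives
$$\sup_x|\mu_t(x)-\mu_s(x)|^2\le\sum_{s<i\le t}\xi_i^2.\tag{2}$$
Put $\chi_t^2=\sum_{i\le t}\xi_i^2$. Since $\mu_T$ interpolates the data, $f_T^*\le\chi_T$. Wald's identity gives $\mathbb E\chi_T^2=\mathbb ET\le\mathbb EW_T$. Therefore, for every event $E$,
$$\mathbb E[f^*_T\mathbf 1_E]\le\sqrt{\mathbb EW_T\cdot\mathbb P(E)}.\tag{3}$$

**Proof of Theorem 1.** The upper bound follows from (3). The two-round policy uses $2n\le d$ coordinates, and spends at most $2n(1+a)+1+a\sqrt n\le B$.

The differences $D_j=f(re_{2j-1})-f(re_{2j})$ are uncorrelated, because distinct first-round points are equidistant. They are thus independent, each with variance $V=2-2\kappa(2r^2)$.

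Fix signs $\epsilon\in\{\pm1\}^n$, and let $x(\epsilon)$ be the final point that the policy uses when the $D_j$ have these signs. Its squared distance to $re_i$ is $2r^2-2r^2/\sqrt n$ if coordinate $i$ is kept, and $2r^2$ otherwise. So $\mathrm{Cov}(f(x(\epsilon)),D_j)=\epsilon_j\delta$, where by convexity
$$\delta=\kappa\big(2r^2-2r^2/\sqrt n\big)-\kappa(2r^2)\ge2r^2|\kappa'(2r^2)|/\sqrt n.$$
It follows that $\mathbb E[f(x(\epsilon))\mid D]=(\delta/V)\sum_j\epsilon_jD_j$. Substituting $\epsilon_j=\operatorname{sign}D_j$, the last evaluation has mean $\delta n\sqrt{2/(\pi V)}\gtrsim\sqrt n\gtrsim\sqrt B$. ∎

### A.2 A constraint on every policy

In this subsection, the prior is any $L$-regular process.

**Lemma 7.** *Let $Y\sim N(\mu,\sigma^2)$ with $\sigma\le1$.*

*(a) If $\mathbb E(Y-g)^+\ge\eta$ with $\eta\in(0,1]$, then $\mu\ge g-\sqrt{2\log(1/\eta)}$.*

*(b) $\mathbb E\min(1,Y^+)\ge\frac12\min(1,\mathbb EY^+)$.*

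*Separately, let $U_t\in[0,1]$ be an adapted sequence.*

*(c) With probability at least $1-d^{-4}$, for all $t$, $\sum_{i\le t}\mathbb E[U_i\mid\mathcal F_{i-1}]\le2\sum_{i\le t}U_i+8\Lambda$.*

*Proof.* (a) If $g>\mu$, then $\mathbb E(Y-g)^+\le\sigma\phi((g-\mu)/\sigma)\le e^{-(g-\mu)^2/2}$.

(b) If $\mu\ge1$, then $\mathbb P(Y\ge1)\ge1/2$. Otherwise, recall that the mean overshoot of $Y$ over a level above $\mu$ is at most $\sigma\sqrt{2/\pi}\le1$. This gives $\mathbb E(Y-1)^+\le\mathbb P(Y>1)\le\mathbb E\min(1,Y^+)$. Now use $Y^+=\min(1,Y^+)+(Y-1)^+$.

(c) Since $e^{-u}\le1-u/2$ on $[0,1]$, the process $\exp\sum_{i\le t}(\frac12\mathbb E[U_i\mid\mathcal F_{i-1}]-U_i)$ is a nonnegative supermartingale starting at one. It ever exceeds $d^4$ with probability at most $d^{-4}$. ∎

The next lemma says that promising points are expensive, that the posterior mean moves slowly, and that few evaluations pay for themselves. Its last part builds on the summation of expected improvements in [3]. We sum on a logarithmic scale, which exploits the growth of costs with the best observed value.

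**Lemma 8.** *There are constants $C_1\ge7$ and $C_2$, depending on $a$ and $L$, with the following property. Put $A=C_1\sqrt\Lambda$. For every policy, there is an event $\mathcal G$ of probability at least $1-3d^{-4}$ on which:*

*(a) $\mu_t(x)\le Ac(x)$ for all $t$ and $x$.*

*(b) For $0\le s<t\le d^3$, we have $\sum_{s<i\le t}\xi_i^2\le2(t-s)+40\Lambda$. Consequently $\sup_x|\mu_t(x)-\mu_s(x)|\le\sqrt{2(t-s)}+A$, and $f(x_1)\ge-A$.*

*(c) For every $\eta\in[d^{-3},1]$, at most $C_2\Lambda^{3/2}/\eta$ times $t\ge1$ satisfy $\mathrm{EI}_t(x_{t+1};f^*_t)\ge\eta c(x_{t+1})$.*

*Proof.* (a) For integers $k\ge0$, let $Z_k=\sup\{f(x):c(x)\le2^k\}$, skipping empty sets. Compare $f$ with $L\langle g,x\rangle$, where $g$ is standard Gaussian. Sudakov–Fernique gives
$$\mathbb EZ_k\le2^k(L/a)\sqrt{2\log(2d)}.$$
Concentration and Doob's inequality, applied to $\exp(u\mathbb E[Z_k\mid\mathcal F_t])$, give
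$$\mathbb P\Big(\sup_t\mathbb E[Z_k\mid\mathcal F_t]>\mathbb EZ_k+u\Big)\le e^{-u^2/2}.$$
With $u=2^{k+2}\sqrt\Lambda$, these probabilities sum over $k$ to at most $d^{-4}$. Given $x$, choose $k$ with $c(x)\le2^k\le2c(x)$. Outside the exceptional events, $\mu_t(x)\le\mathbb E[Z_k\mid\mathcal F_t]\lesssim c(x)\sqrt\Lambda$.

(b) Since $\mathbb Ee^{\xi_i^2/4}=\sqrt2\le e^{1/2}$, each pair $(s,t)$ fails with probability at most $d^{-10}$. There are at most $d^6$ pairs. The consequences follow from (2).

(c) For $t\ge1$, define
$$V_t=\max(A,f_t^*+2A),\qquad U_{t+1}=\min\Big\{1,\frac A{V_t}(f^*_{t+1}-f^*_t)\Big\}.$$
Let $\mathcal G$ be the event that (a), (b), and Lemma 7(c) for this sequence all hold. On $\mathcal G$, we have $V_t=f^*_t+2A\in[A,A(3+ad)]$. Moreover,
$$A\log(V_{t+1}/V_t)\ge A\log(1+U_{t+1}/A)\ge U_{t+1}/2.$$
Telescoping gives $\sum_tU_{t+1}\le2A\log(3+ad)$. Hence $\sum_t\mathbb E[U_{t+1}\mid\mathcal F_t]\lesssim\Lambda^{3/2}$.

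Suppose $\mathrm{EI}_t(x_{t+1};f^*_t)\ge\eta c(x_{t+1})$. Lemma 7(a) gives $\mu_t(x_{t+1})\ge f^*_t-A$, so part (a) yields
$$V_t\le\mu_t(x_{t+1})+3A\le4Ac(x_{t+1}).$$
Thus $(A/V_t)\,\mathrm{EI}_t(x_{t+1};f^*_t)\ge\eta/4$. Since $A/V_t\le1$, Lemma 7(b) gives $\mathbb E[U_{t+1}\mid\mathcal F_t]\ge\eta/8$. Comparing with the sum above bounds the number of such times. ∎

**Proof of Theorem 5.** Work on $\mathcal G$, and take $K\ge C_1(10+a)$. Then $y\ge10A\ge70$. Lemma 8(a) gives $y\le A(1+ad)$, which forces $t\le W\le d^3$.

Let $n=\lfloor y^2/128\rfloor\ge y^2/256$. For $\max(0,t-n)\le s<t$, Lemma 8(b) gives
$$\mu_s(x_t)\ge y-\sqrt{2n}-A\ge3y/4.$$
Since $\mu_0=0$, we must have $t>n$. So the first inequality in (1) holds at the $n$ positive times $t-n,\ldots,t-1$.

If the second inequality fails at $s$, then $c(x_{s+1})\ge y/(4A)$ by Lemma 8(a). This happens at most $4AW/y$ times before $t$.

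For the third, put $\eta=y/(4W)$. It lies in $[d^{-3},1]$, because $y^2/256\le W\le d^3$ and $y\ge70$. By Lemma 8(c), the third inequality fails at most $4C_2\Lambda^{3/2}W/y$ times.

As $W\le y^3/(K^3\Lambda^{3/2})$, there are at most $4(C_1+C_2)y^2/K^3$ failures in total. This is at most $y^2/512$ for large enough $K$, leaving at least $y^2/512$ investments. ∎

### A.3 Policies that do not invest

**Lemma 9.** *In the setting of Theorem 5, let $s$ be an investment at which $x_{s+1}$ maximizes $\alpha_s^\lambda$, where $\lambda\ge e^{-y^2/32}$. Then $\lambda c(x_t)>y/4$, and the step overrides the stopping rule.*

*Proof.* Jensen's inequality gives $\alpha^\lambda_s\ge\mu_s-\lambda c$. If $\lambda c(x_t)\le y/4$, then
$$\alpha^\lambda_s(x_{s+1})\ge\alpha^\lambda_s(x_t)\ge y/2.$$
Lemma 7(a), with $\eta=\min(\lambda,1)$, then gives $\mu_s(x_{s+1})\ge y/4$, contrary to (1). Hence $\lambda>y/(4c(x_t))\ge y/(4W)$. The third inequality in (1) now gives $\mathrm{EI}_s(x_{s+1};f^*_s)<\lambda c(x_{s+1})$. ∎

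To rule out very small prices, we show that some improvement remains available until the number of evaluations is comparable to $d$.

**Lemma 10.** *For the priors of Section 2.1, there is a constant $p\ge1$ such that, on $\mathcal G$ and for $1\le t\le d/2$,*
$$\max_x\mathrm{EI}_t(x;f^*_t)/c(x)\ge d^{-p}.$$

*Proof.* Let $\bar x$ be a best observed point, and put $\delta=d^{-1/(2\tau)}\le1/2$. For each $j$, choose a sign so that $\bar x\pm\delta e_j\in X$, and let $D_j=f(\bar x\pm\delta e_j)-f(\bar x)$. With $\bar x$ held fixed, the prior covariance matrix of $D$ is
$$\Gamma=\big(1-\kappa(2\delta^2)\big)I+b\,\mathbf 1\mathbf 1^\top,\qquad b=\mathbb E\big(1-e^{-S\delta^2}\big)^2\le\mathbb E[S^{1+\tau}]\,\delta^2/d.$$
All eigenvalues of $\Gamma$ are therefore of order $\delta^2$.

Let $Q$ be the $d\times t$ matrix with entries $Q_{ji}=q_i(\bar x\pm\delta e_j)-q_i(\bar x)$. The posterior mean of $D$ is $Q\xi$, and its posterior covariance is $\Gamma-QQ^\top\succeq0$. This matrix agrees with $\Gamma$ on a subspace of dimension at least $d/2$, so its trace is $\gtrsim d\delta^2$. Its diagonal entries are $\lesssim\delta^2$. Hence a constant fraction of the $D_j$ have posterior variance $\gtrsim\delta^2$.

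Also, $\|Q\xi\|_2^2\le\|\Gamma\|\chi_t^2\lesssim d\delta^2$ by Lemma 8(b). So one of these $D_j$ has a posterior mean of magnitude $\lesssim\delta$. The corresponding point has expected improvement $\mathbb E[D_j^+\mid\mathcal F_t]\gtrsim\delta$, and costs at most $1+ad$. ∎

**Proof of Theorem 2.** By (3), the complement of $\mathcal G$ contributes at most one to the value. Put $W=W_T$ in part 1, and $W=B$ otherwise. By Jensen's inequality, it suffices to show that $f^*_T<K'W^{1/3}\sqrt\Lambda$ on $\mathcal G$, for a large constant $K'\ge K$.

Suppose not, and choose $t$ with $y=f(x_t)=f_T^*$. Theorem 5 provides at least $K'^2\Lambda/512$ investments. We obtain a contradiction in each case.

*Part 1.* If $\lambda<d^{-p}$, Lemma 10 shows that $T>d/2$ throughout $\mathcal G$. Then $\mathbb EW_T>d/4$, which is infeasible. Thus $\lambda\ge d^{-p}\ge e^{-y^2/32}$. The policy never overrides its stopping rule, so by Lemma 9 it makes no investment.

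*Part 2.* Here $\lambda_s\ge d^{-B^{2/3}}\ge e^{-y^2/32}$. By Lemma 9, an investment would override the rule at a price $\lambda_s>y/(4B)\ge B^{-2/3}$, which is excluded. This argument applies to every $L$-regular prior.

*Part 3.* Since $T\le d/4$, Lemma 10 shows that the price decays only when it is at least $d^{-p}$. It therefore stays above $\min(\lambda_0,d^{-p}/\beta)$, and decays at only $O(\Lambda)$ times. At all other times the rule is not overridden, so Lemma 9 excludes an investment. For large $K'$, this leaves too few investments.

*Part 4.* Let $s$ be an investment. If $f_s^*\le y/2$, then $\mathrm{EI}_s(x_t;f_s^*)\ge y/4$. Both $x_t$ and $x_{s+1}$ cost at most $B$, so the choice of $x_{s+1}$ gives
$$\mathrm{EI}_s(x_{s+1};f_s^*)\ge\frac y4\Big(\frac{c(x_{s+1})}B\Big)^{\theta_s}\ge\frac y{4B}\,c(x_{s+1}),$$
contrary to (1). If instead $f^*_s>y/2$, then Lemma 10 and $c\ge1$ give $\mathrm{EI}_s(x_{s+1};f_s^*)\ge d^{-p}$. Lemma 7(a) yields $\mu_s(x_{s+1})\ge y/2-\sqrt{2p\Lambda}\ge y/4$, again contrary to (1). ∎

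**Proof of Corollary 3.** By Theorem 1, no policy has net utility above $\sup_B(\sqrt B-\lambda B)=1/(4\lambda)$. Take $\lambda_*=\gamma/(2\sqrt{3+3a})$. Then $B=\gamma^2/(4\lambda^2)$ lies in $[3+3a,d]$, and the two-round policy achieves at least $\gamma^2/(4\lambda)$.

For PBGI, put $B'=\mathbb EW_T$. This is finite, because every step after the first has expected improvement at least $\lambda$ times its cost. Since $\lambda\ge d^{-p}$, the argument for part 1 gives $f_T^*\le K'W_T^{1/3}\sqrt\Lambda$ on $\mathcal G$. With (3), the net utility is at most
$$K'B'^{1/3}\sqrt\Lambda+d^{-2}\sqrt{3B'}-\lambda B'.$$
The supremum of this expression over $B'\ge0$ is $\lesssim\lambda^{-1/2}\Lambda^{3/4}$. ∎

### A.4 The Gittins index without its stopping rule

We now assume the hypotheses of Theorem 4, and show that PBGI uses few coordinates. By Theorem 1 we may assume $B\ge\Lambda$, so that $\chi_t\lesssim\sqrt B$ on $\mathcal G$ for $t\le B$. Put $\lambda'=\min(\lambda,1)\ge B^{-2/3}$.

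Since $\nu\ge5/2$, we have $\mathbb P(S>s)\lesssim s^{-5/2}$. Integrating this tail gives
$$\mathbb E\min(1,Sw)^4\lesssim w^{5/2}.\tag{4}$$
We also use that $\kappa(w)$ decays at least exponentially in $\sqrt w$.

A coordinate is *fresh* at time $t$ if it vanishes at all of $x_1,\ldots,x_t$. Write $x=x^\circ+v$, where $v$ is the part of $x$ on fresh coordinates, and let $w=\|v\|_2^2$.

**Lemma 11.** *For fixed $x^\circ$, both $\mu_t(x)$ and $\sigma_t(x)$ depend on $v$ only through $w$. Write $M(w)=\mu_t(x)$. For real coefficients $a_j$ and attainable values $w_j$,*
$$\Big|\sum_ja_jM(w_j)\Big|^2\le\chi_t^2\;\mathbb E\Big(\sum_ja_je^{-Sw_j}\Big)^2,\qquad\sigma_t(x)^2\ge1-\kappa(2w).$$

*Proof.* Hold the design fixed, and let $Z=\sum_{i\le t}b_if(x_i)$. Then
$$\mathrm{Cov}(f(x),Z)=\mathbb E[e^{-Sw}\psi(S)],\qquad\psi(S)=\sum_ib_ie^{-S\|x^\circ-x_i\|_2^2}.$$
Cauchy–Schwarz for the squared exponential kernel gives $\psi(S)^2\le\sum_{i,j}b_ib_je^{-S\|x_i-x_j\|_2^2}$. Hence $\mathbb E\psi(S)^2\le\operatorname{Var}Z$.

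By the innovation expansion, $\mu_t=\mathrm{Cov}(f(\cdot),Z)$ for some such $Z$ with $\operatorname{Var}Z\le\chi_t^2$. Also, $1-\sigma_t(x)^2$ is the largest value of $\mathrm{Cov}(f(x),Z)^2$ subject to $\operatorname{Var}Z\le1$. Both bounds follow from Cauchy–Schwarz in $S$. ∎

**Lemma 12.** *There is a constant $\varepsilon\in(0,1)$ such that the following holds on $\mathcal G$ for $1\le t<T$. If $x_{t+1}=x^\circ+v$ with $v\ne0$, then $v$ has $\lesssim\Lambda^2$ nonzero coordinates, and*
$$\sigma_t(x_{t+1})\ge\rho:=\varepsilon\big(\lambda'/\sqrt B\big)^{2/3}.$$

*Proof. Part I: the number of coordinates.* The index is strictly decreasing in the cost, so $v$ minimizes $\|v\|_1$ given $\|v\|_2$. At most one of its coordinates can therefore lie in $(0,1)$.

Since $\lambda\ge1/d$, there is an integer $w_0\lesssim\Lambda^2$ with $(2\chi_t+1)\sqrt{\kappa(2w_0)}<\lambda a$. If more than $w_0$ coordinates of $v$ equal one, set one of them to zero. Expected improvement is 1-Lipschitz in the mean and in the standard deviation, so by Lemma 11 it changes by less than $\lambda a$ at every threshold. Meanwhile $\lambda c$ falls by $\lambda a$. The index therefore increases, a contradiction.

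*Part II: the standard deviation.* Implied constants here do not depend on $\varepsilon$. Suppose $\sigma_t(x_{t+1})<\rho$. For small $\varepsilon$, Lemma 11 gives $\sqrt w\lesssim\rho$ and $w\le1/4$. The three points $x^\circ$, $x^\circ+v$, $x^\circ+2v$ then lie in $X$. They all have $\sigma_t\lesssim\rho$, since $\sigma_t$ is $L$-Lipschitz.

Write the index as $\mu-k+R(\sigma,k)$, where $k=\lambda c$. Here $R(0,k)=0$, and otherwise $R=k-\sigma u$, with $u$ defined by $\sigma h(u)=k$. The function $R$ is continuous, and implicit differentiation, as in [1], gives
$$\partial_\sigma R=\phi(u)/\Phi(u),\qquad\partial_kR=-\Phi(-u)/\Phi(u).$$
When $\sigma\lesssim\rho$ and $k\ge\lambda$, we have $u\gtrsim\lambda'/\rho\ge B^{1/9}/\varepsilon$. Both derivatives then have magnitude $\lesssim u^{-6}\lesssim\varepsilon^6\lambda'$.

Put $P=\lambda a\|v\|_1\ge\lambda a\sqrt w$. Between consecutive points of the three, $k$ rises by $P$ and $\sigma$ changes by at most $L\sqrt w$. For small $\varepsilon$, $R$ therefore changes by at most $P/4$. Optimality of the middle point gives
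$$M(w)-M(0)\ge3P/4,\qquad M(4w)-M(w)\le5P/4.$$
Subtract the second inequality from three times the first. Since $|4e^{-z}-3-e^{-4z}|\lesssim\min(1,z)^2$, Lemma 11 and (4) give
$$\lambda a\sqrt w\le4M(w)-3M(0)-M(4w)\lesssim\sqrt B\,w^{5/4}.$$
Thus $\sqrt w\gtrsim(\lambda/\sqrt B)^{2/3}\ge\rho/\varepsilon$. For small $\varepsilon$, this contradicts $\sqrt w\lesssim\rho$. ∎

**Proof of Theorem 4.** *Part I: counting coordinates.* The prior marginals are identical, so PBGI starts at $x_1=0$. Let
$$H_t=\max_{s\le t}\big(f(x_s)-\lambda c(x_s)\big).$$
An observed point has index $f-\lambda c$, so the index $\alpha$ of $x_{t+1}$ is at least $H_t$.

Consider a step that uses a fresh coordinate, and let $\sigma,k,u$ be the quantities of Lemma 12 at $x_{t+1}$. Then
$$\mathbb E[H_{t+1}-H_t\mid\mathcal F_t]\ge\mathbb E[(f(x_{t+1})-k-\alpha)^+\mid\mathcal F_t]=\sigma h(u-h(u)).$$
If $u\ge0$, this is at least $\sigma h(-1)$, since $u-h(u)=-h(-u)\ge-1$. If $u<0$, convexity shows it is at least $\sigma h(u)(1-\Phi(u))\ge\lambda/2$.

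Put $U'_{t+1}=\min(1,H_{t+1}-H_t)$. As $\rho\le\lambda'$, Lemmas 12 and 7(b) give $\mathbb E[U'_{t+1}\mid\mathcal F_t]\gtrsim\rho$ at every such step on $\mathcal G$. Work on $\mathcal G$ and on the event of Lemma 7(c) for $U'$. Let $z=\sqrt{B\rho}+6A$, and split the steps in two.

- The times with $H_t<H_1+z$ form an initial segment, over which $\sum U'_{t+1}\le z+1$. So $\lesssim(z+\Lambda)/\rho$ of them use a fresh coordinate.
- At all other times, $\alpha\ge z-A-\lambda$. If $\lambda\le1$, Lemma 7(a) gives $\mu_t(x_{t+1})\ge\alpha-A$. If $\lambda>1$, the bound $\lambda\le\mathrm{EI}_t(x_{t+1};\alpha)\le(\mu_t(x_{t+1})-\alpha)^++1$ gives $\mu_t(x_{t+1})\ge\alpha+\lambda-1$. In both cases, $\mu_t(x_{t+1})\ge z-3A\ge z/2$. By Lemma 8(a), there are at most $2AB/z$ such steps.

Since $1/\rho\lesssim B$, the number of steps using a fresh coordinate is $\lesssim\Lambda\sqrt{B/\rho}$. Let $n$ be one plus the number of coordinates ever used. Lemma 12 gives
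$$n\lesssim\Lambda^3B^{2/3}\lambda'^{-1/3}.\tag{5}$$

*Part II: bounding the value.* The set of points supported on $j$ given coordinates has canonical diameter at most two, and covering numbers at most $(1+L\sqrt d/\delta)^j$. By Dudley's bound, the supremum of $f$ over this set has mean $\lesssim\sqrt{j\Lambda}$. There are at most $d^j$ such sets. By concentration and a union bound, with probability at least $1-d^{-4}$, these suprema are all $\lesssim\sqrt{(j+1)\Lambda}$, simultaneously for every $j$. Work on this event too.

Let $y=f^*_T$. We may assume $y\ge KB^{1/3}\sqrt\Lambda$, since otherwise both claimed bounds hold. We have $y^2\lesssim n\Lambda$, so (5) gives
$$y\lesssim\Lambda^2B^{1/3}\lambda'^{-1/6}.$$
This proves the first bound, and also the second when $\lambda\ge1$.

If $\lambda<1$, Theorem 5 and Lemma 9 show that the best point $x_t$ satisfies $\lambda c(x_t)>y/4$. As $c(x_t)\lesssim n$, we get $\lambda\gtrsim y/n$. Substituting into (5) gives $n\lesssim\Lambda^{9/2}By^{-1/2}$. Together with $y^2\lesssim n\Lambda$, this yields
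$$y\lesssim\Lambda^{11/5}B^{2/5}.$$
The excluded events have total probability at most $5d^{-4}$, and contribute at most one by (3). ∎

### A.5 Sharpness for a linear prior

**Proof of Proposition 6.** The prior is 1-regular. Put $\lambda=C'\Lambda^{3/2}B^{-2/3}$, choosing first $C'$ and then $C$ large. Then $\lambda\in[d^{-1},1]$, and the upper bound follows from the proof of Theorem 2, part 2.

For the lower bound, first run PBGI with its stopping rule and no budget. The posterior at a point depends on its fresh part only through the Euclidean norm of that part. Concentrating the fresh part on one coordinate preserves this norm and minimizes the cost. So each evaluation uses at most one fresh coordinate, and $c(x_t)\le1+a\sqrt t$.

On $\mathcal G$, Lemma 8(c) gives
$$T\le N:=1+(C_2/C')B^{2/3}.$$
Our choice of constants ensures that $N(1+a\sqrt N)\le B$. Hence, on $\mathcal G$, the budget never binds, and some coordinate $j$ is still fresh at time $T$.

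Let $\bar x$ be the best observed point, $y=f(\bar x)$, and $\delta=1/(1+|y|)$. The point
$$x'=\sqrt{1-\delta^2}\,\bar x+\delta e_j$$
lies in $X$ and has cost $\lesssim B^{1/3}$. Its posterior standard deviation is $\delta$, and its posterior mean is at least $y-|y|\delta^2\ge y-\delta$. Since the policy stopped,
$$\delta h(-1)\le\mathrm{EI}_T(x';y)\le\lambda c(x')\lesssim\Lambda^{3/2}B^{-1/3}.$$
Thus $1+|y|\gtrsim B^{1/3}\Lambda^{-3/2}$. For $B\ge C\Lambda^6$, this lower bound exceeds $2(1+A)$. As $y\ge-A$, we conclude that $y\gtrsim B^{1/3}\Lambda^{-3/2}$ on $\mathcal G$.

Off $\mathcal G$, the budgeted policy still obtains at least $f(x_1)$, and $\mathbb E[|f(x_1)|\mathbf 1_{\mathcal G^c}]\le\sqrt3\,d^{-2}$. The claim follows. ∎
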